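\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Counting Proof of the Variational Formula for Infinity-R\'{e}nyi Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Kurri, Kosut, and Sankar, which expresses the R\'{e}nyi divergence of order infinity through a ratio of maximal expected gains in guessing. The original proof passes to the upper concave envelope of the gain function, shows that the envelope is continuous at zero, and applies Jensen's inequality. We replace these steps by one observation: a probability vector has at most $n$ entries larger than $1/n$. The assumptions are unchanged, and no auxiliary result is needed. We also note that the argument extends to general alphabets, and that the assumptions cannot be weakened for non-negative gain functions.
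\end{abstract}

\section{Introduction}\label{section:intro}
The R\'{e}nyi divergences~\cite{Renyi61} form a one-parameter family of measures of discrepancy between probability distributions, with relative entropy at order $1$; see~\cite{VanH14} for a survey. They can be written as values of optimization problems in several ways. The formulas of Shayevitz~\cite{Shayevitz11} and Anantharam~\cite{Anantharam18} optimize over an auxiliary distribution, whereas those of Birrell \emph{et al.}~\cite{Birrell21,Birrell22} optimize over a test function.

This paper concerns a formula for order $\infty$ that optimizes over a channel. Kurri, Kosut, and Sankar~\cite[Theorem~1]{KKS22} proved that
\begin{align}\label{eqn:intro}
D_\infty(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{\sup_{R}\mathbb{E}_{U\sim P_U}[g(R(U))]}{\sup_{R}\mathbb{E}_{U\sim Q_U}[g(R(U))]},
\end{align}
where $P_U$ and $Q_U$ are the output distributions of the channel $P_{U|X}$ under inputs $P_X$ and $Q_X$, and $R$ is the distribution of a guess of $U$. The gain function $g$ is any bounded, non-negative, non-zero function that vanishes and is continuous at $0$. Elsewhere it may be discontinuous, and it need not be monotone or concave. The theorem appears again in the extended paper~\cite{KSK22}.

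The main work in proving \eqref{eqn:intro} is to bound the denominator for a suitable channel. In \cite[Section~IV-A]{KKS22} this takes three steps. First, the upper concave envelope $g^{**}$ is represented as a supremum over two-point mixtures, a Carath\'{e}odory-type fact. Second, an $\epsilon$--$\delta$ argument with two cases shows that $g^{**}$ vanishes and is continuous at $0$. Third, Jensen's inequality is applied to $g^{**}$ on each block of output letters. Our proof needs none of these steps. It counts the letters on which $R$ is large and obtains the bound in a single inequality, \eqref{eqn:count} below.

The other ingredients come from earlier work. Spreading an input letter over many output letters is the ``shattering'' idea of Issa \emph{et al.}~\cite{Issa20}. Our channel is that of \cite{KKS22} with its blocks merged into one, and our bound on the numerator is the one used there. The opposite inequality is the usual data-processing argument for $D_\infty$. The count is a case of Markov's inequality, a two-point version of which occurs in \cite{KKS22} within the continuity proof for $g^{**}$. Our contribution is to apply it directly to the guess, which makes the envelope unnecessary. These comparisons refer to the proof as printed in \cite{KKS22}; apart from \cite{KKS22,KSK22}, we know of no treatment of general $g$.

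The interest of \eqref{eqn:intro} comes largely from information leakage. The case $g(t)=t$ underlies maximal realizable leakage~\cite[Theorem~13]{Issa20} and pointwise maximal leakage~\cite[Theorem~1]{Saeidian22}. Power gains lead to the variants of maximal $\alpha$-leakage~\cite{Liao19} introduced in \cite{KKS22}. In both cases the suprema over $R$ have closed forms, which a general $g$ does not offer. We recall these consequences in Section~\ref{section:leakage}.

\section{The Variational Characterization}\label{section:main}
We first define the two quantities that the theorem relates.

\begin{definition}[R\'{e}nyi divergence of order $\infty$~\cite{Renyi61,VanH14}]
For distributions $P_X$ and $Q_X$ on a finite alphabet $\mathcal{X}$,
\begin{align}\label{eqn:Dinf}
D_\infty(P_X\|Q_X)=\log\max_{x:P_X(x)>0}\frac{P_X(x)}{Q_X(x)},
\end{align}
where $a/0=\infty$ for $a>0$.
\end{definition}

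\begin{definition}[Maximal expected gain~\cite{KKS22,KSK22}]
For $g:[0,1]\to[0,\infty)$ and a distribution $\mu$ on a finite alphabet $\mathcal{U}$, let
\begin{align}\label{eqn:V}
V_g(\mu)=\sup_{R}\sum_{u\in\mathcal{U}}\mu(u)\,g(R(u)),
\end{align}
where $R$ ranges over all distributions on $\mathcal{U}$.
\end{definition}

Channels $P_{U|X}$ may have any finite output alphabet with at least two letters.\footnote{This convention is implicit in \cite{KKS22}. A one-letter alphabet gives the ratio $g(1)/g(1)$, which is either undefined or equal to $1$. Since $D_\infty\geq 0$, admitting it in the latter case changes nothing. The proof also applies verbatim if countable output alphabets are allowed.} In this notation, the result reads as follows.

\begin{theorem}[Kurri, Kosut, and Sankar~\cite{KKS22}]\label{theorem:main}
Suppose that $g:[0,1]\to[0,\infty)$ satisfies
\begin{itemize}
\item[(i)] $g(0)=0$ and $g$ is continuous at $0$;
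\item[(ii)] $0<\sup_{t\in[0,1]}g(t)<\infty$.
\end{itemize}
Then, for all distributions $P_X$ and $Q_X$ on a finite alphabet $\mathcal{X}$,
\begin{align}\label{eqn:main}
D_\infty(P_X\|Q_X)=\sup_{P_{U|X}}\log\frac{V_g(P_U)}{V_g(Q_U)},
\end{align}
where $P_U$ and $Q_U$ are the output distributions of $P_{U|X}$ under inputs $P_X$ and $Q_X$, respectively.
\end{theorem}

Section~\ref{proof:main} contains the whole proof. No condition is placed on the supports of $P_X$ and $Q_X$, so both sides of \eqref{eqn:main} may be infinite.

\begin{remark}
On an arbitrary measurable space, $D_\infty(P_X\|Q_X)$ is the supremum of $\log(P_X(A)/Q_X(A))$ over events $A$ with $P_X(A)>0$~\cite[Theorem~6]{VanH14}. The same proof gives \eqref{eqn:main} in this setting: replace the event $\{X=x^\star\}$ by $\{X\in A\}$, and take the supremum over $A$ at the end. For pointwise maximal leakage, extensions beyond finite alphabets are due to Saeidian \emph{et al.}~\cite{Saeidian23}.
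\end{remark}

For non-negative $g$, assumption (ii) is needed for the ratio in \eqref{eqn:main} to make sense, since otherwise it is $0/0$ or $\infty/\infty$. Assumption (i) is also necessary. The following statement is proved in the Appendix and plays no role in the proof of Theorem~\ref{theorem:main}.

\begin{proposition}\label{proposition:necessity}
If $g:[0,1]\to[0,\infty)$ satisfies (ii) but not (i), then the RHS of \eqref{eqn:main} is bounded above by a finite constant depending only on $g$. In particular, \eqref{eqn:main} fails for some distributions on a binary alphabet.
\end{proposition}

\section{Applications to Information Leakage}\label{section:leakage}
The results of this section are known~\cite{KKS22,KSK22}. We include them to show that they follow from the same short argument. Let $P_{XY}$ be a distribution on a finite alphabet $\mathcal{X}\times\mathcal{Y}$. For $y\in\mathrm{supp}(Y)$, define
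\begin{align}
\Lambda_g(y)=\sup_{U:U-X-Y}\frac{V_g(P_{U|Y=y})}{V_g(P_U)}.
\end{align}
This is the largest factor by which observing $y$ can increase an adversary's gain in guessing a randomized function of $X$.

\begin{corollary}[Opportunistic and realizable leakage~\cite{KSK22}]\label{corollary:leakage}
For every $g$ as in Theorem~\ref{theorem:main},
\begin{align}
\log\sum_{y\in\mathrm{supp}(Y)}P_Y(y)\Lambda_g(y)&=I^{\mathrm{S}}_\infty(X;Y),\label{eqn:opp}\\
\log\max_{y\in\mathrm{supp}(Y)}\Lambda_g(y)&=D_\infty(P_{XY}\|P_X\times P_Y),\label{eqn:real}
\end{align}
where $I^{\mathrm{S}}_\infty(X;Y)=\log\sum_y\max_{x:P_X(x)>0}P_{Y|X}(y|x)$ is the Sibson mutual information of order $\infty$.
\end{corollary}

The proof is in Section~\ref{proof:leakage}. For $g(t)=t^{(\alpha-1)/\alpha}$ with $\alpha\in(1,\infty)$, H\"{o}lder's inequality gives $V_g(\mu)=(\sum_u\mu(u)^\alpha)^{1/\alpha}$, attained at $R\propto\mu^\alpha$. Multiplying \eqref{eqn:opp} and \eqref{eqn:real} by $\frac{\alpha}{\alpha-1}$ then gives the formulas for opportunistic maximal $\alpha$-leakage and maximal realizable $\alpha$-leakage in \cite[Theorems~2 and~3]{KKS22}.

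\section{Proofs}
\subsection{Proof of Theorem~\ref{theorem:main}}\label{proof:main}
Scaling $g$ does not change the ratio in \eqref{eqn:main}, so by (ii) we may assume that $\sup g=1$. Keep only the term of one letter $u$ in \eqref{eqn:V}. Since $R(u)$ can take any value in $[0,1]$,
\begin{align}\label{eqn:oneterm}
V_g(\mu)\geq\mu(u)\quad\text{for every }u\in\mathcal{U}.
\end{align}
In particular, $0<V_g(\mu)\leq1$, and the ratio is well defined.

\emph{LHS $\geq$ RHS.} Let $\lambda$ be the maximum in \eqref{eqn:Dinf}; there is nothing to prove if $\lambda=\infty$. Otherwise $P_X\leq\lambda Q_X$ pointwise, so $P_U\leq\lambda Q_U$ for every channel. As $g\geq0$, this gives $V_g(P_U)\leq\lambda V_g(Q_U)$.

\emph{LHS $\leq$ RHS.} Let $x^\star$ attain the maximum in \eqref{eqn:Dinf}, and let $n$ be a positive integer. Set $U=0$ if $X=x^\star$, and otherwise draw $U$ uniformly from $\{1,\dots,n^2\}$. Any distribution $R$ exceeds $1/n$ on at most $n$ of the letters $1,\dots,n^2$, and each of these letters has $Q_U$-probability at most $1/n^2$. Summing separately over the letter $0$, these at most $n$ letters, and all remaining letters, we get
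\begin{align}\label{eqn:count}
\sum_uQ_U(u)g(R(u))\leq Q_X(x^\star)+\frac{n}{n^2}+\sup_{0\leq t\leq1/n}g(t).
\end{align}
This holds for every $R$, while $V_g(P_U)\geq P_U(0)=P_X(x^\star)$ by \eqref{eqn:oneterm}. Hence
\begin{align}\label{eqn:ratio}
\frac{V_g(P_U)}{V_g(Q_U)}\geq\frac{P_X(x^\star)}{Q_X(x^\star)+1/n+\sup_{0\leq t\leq1/n}g(t)}.
\end{align}
By (i), the right side tends to $P_X(x^\star)/Q_X(x^\star)=\lambda$ as $n\to\infty$, including when $Q_X(x^\star)=0$ and $\lambda=\infty$.\hfill$\square$

\subsection{Proof of Corollary~\ref{corollary:leakage}}\label{proof:leakage}
Under the Markov chain $U-X-Y$, the channel $P_{U|X}$ maps $P_{X|Y=y}$ to $P_{U|Y=y}$ and $P_X$ to $P_U$. Theorem~\ref{theorem:main} and Bayes' rule therefore give
\begin{align*}
\Lambda_g(y)=\max_{x:P_X(x)>0}\frac{P_{X|Y}(x|y)}{P_X(x)}=\max_{x:P_X(x)>0}\frac{P_{Y|X}(y|x)}{P_Y(y)}.
\end{align*}
Averaging over $y$ with weights $P_Y(y)$ yields \eqref{eqn:opp}, and maximizing over $y$ yields \eqref{eqn:real}.\hfill$\square$

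\appendices
\section{Proof of Proposition~\ref{proposition:necessity}}
Assume again that $\sup g=1$. Since (i) fails, there is a $c>0$ such that every interval $[0,\delta]$ with $0<\delta\leq1$ contains a point where $g\geq c$.

Consider any channel, and let $k=|\mathcal{U}|\geq2$. Choose $t\in[0,1/k]$ with $g(t)\geq c$, and let $u_0$ be a least likely letter under $Q_U$. Put $R(u)=t$ for $u\neq u_0$ and $R(u_0)=1-(k-1)t$. Then
\begin{align}
V_g(Q_U)\geq c\,(1-Q_U(u_0))\geq c\,(1-1/k)\geq c/2.
\end{align}
Since $V_g(P_U)\leq1$, the RHS of \eqref{eqn:main} is at most $\log(2/c)$. For $P_X=(1/2,1/2)$ and $Q_X=(q,1-q)$ with $0<q<c/4$, the LHS is at least $\log(1/(2q))>\log(2/c)$.\hfill$\square$

\begin{thebibliography}{12}
\bibitem{Renyi61}
A.~R\'{e}nyi, ``On measures of entropy and information,'' in \emph{Proc. Fourth Berkeley Symposium on Mathematical Statistics and Probability}, vol.~1, 1961, pp.~547--561.

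\bibitem{VanH14}
T.~van Erven and P.~Harremo\"{e}s, ``R\'{e}nyi divergence and Kullback-Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp.~3797--3820, 2014.

\bibitem{Shayevitz11}
O.~Shayevitz, ``On R\'{e}nyi measures and hypothesis testing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2011, pp.~894--898.

\bibitem{Anantharam18}
V.~Anantharam, ``A variational characterization of R\'{e}nyi divergences,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6979--6989, 2018.

\bibitem{Birrell21}
J.~Birrell, P.~Dupuis, M.~A. Katsoulakis, L.~Rey-Bellet, and J.~Wang, ``Variational representations and neural network estimation of R\'{e}nyi divergences,'' \emph{SIAM J. Math. Data Sci.}, vol.~3, no.~4, pp.~1093--1116, 2021.

\bibitem{Birrell22}
J.~Birrell, Y.~Pantazis, P.~Dupuis, M.~A. Katsoulakis, and L.~Rey-Bellet, ``Function-space regularized R\'{e}nyi divergences,'' arXiv:2210.04974, 2022.

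\bibitem{KKS22}
G.~R. Kurri, O.~Kosut, and L.~Sankar, ``A variational formula for infinity-R\'{e}nyi divergence with applications to information leakage,'' arXiv:2202.06040, 2022.

\bibitem{KSK22}
G.~R. Kurri, L.~Sankar, and O.~Kosut, ``An operational approach to information leakage via generalized gain functions,'' arXiv:2209.13862, 2022.

\bibitem{Issa20}
I.~Issa, A.~B. Wagner, and S.~Kamath, ``An operational approach to information leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~3, pp.~1625--1657, 2020.

\bibitem{Saeidian22}
S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage,'' arXiv:2205.04935, 2022.

\bibitem{Liao19}
J.~Liao, O.~Kosut, L.~Sankar, and F.~P. Calmon, ``Tunable measures for information leakage and applications to privacy-utility tradeoffs,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, pp.~8043--8066, 2019.

\bibitem{Saeidian23}
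S.~Saeidian, G.~Cervia, T.~J. Oechtering, and M.~Skoglund, ``Pointwise maximal leakage on general alphabets,'' arXiv:2304.07722, 2023.
\end{thebibliography}
\end{document}
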